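# Universal Metric Embeddings Need Exponentially Many Gaussians to Generalize

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian mixtures with a transport metric can memorize any geometry: polynomially many components reproduce the square root of a finite metric almost exactly. We determine how much of this power survives when the feature map must also be $\alpha$-Hölder at inputs it has not seen. For data described by distances to $n$ landmarks, the best average distortion that $K$ components can guarantee, in any dimension $d\ge2$, is of order $(1+\log n/\log\log K)^{\alpha}$ if $\alpha\le 1/2$ and $(\log n)^{\alpha}$ if $\alpha>1/2$. A single real feature already achieves $(\log n)^\alpha$. Constant distortion therefore needs $\exp(n^{\Omega(1)})$ components when $\alpha\le1/2$, and is impossible otherwise. We also construct $n$-point datasets that polynomially many components memorize, but that no Hölder feature map on the ambient space embeds without $\exp(n^{\Omega(1)})$ components. The lower bounds come from a dimension-free cotype inequality for measures with few atoms.

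## 1. Introduction

A learned representation is fitted on one set of points and used on another. The choice of a representation space thus raises two questions. Can the space reproduce the distances in the training set? Can the feature map behave sensibly on new inputs? Most of the theory behind non-Euclidean representations addresses the first.

On that count, spaces of probability measures do very well. Andoni, Naor and Neiman (2018) proved that the square root of every finite metric embeds into the quadratic Wasserstein space over $\mathbb R^3$ with distortion arbitrarily close to one. In Hilbert space, $n$ points may require distortion of order $\sqrt{\log n}$. Frogner et al. (2019) learned Wasserstein embeddings in practice.

Kratsios, Debarnot and Dokmanić (2023) then proposed Gaussian mixtures, with the metric of Delon and Desolneux (2020), as a universal representation space. They showed that a *probabilistic transformer*, which reads the distances to $n$ landmarks, computes the embedding of Andoni et al. with size polynomial in $n$ and the aspect ratio. Their guarantees concern the training points. They observed generalization in experiments and left its theory open. They also asked whether their low-dimensional embeddings, which pass through Euclidean space, could be improved by using the geometry of mixtures.

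### 1.1 Stable Feature Maps

We ask for a minimal out-of-sample guarantee: close inputs should receive close representations. For $0<\alpha\le1$, call a map $T:\mathcal X\to\mathcal R$ between metric spaces **$\alpha$-stable** if
$$d_{\mathcal R}(T(x),T(y))\le d_{\mathcal X}(x,y)^\alpha\qquad\text{for all }x,y\in\mathcal X .$$
In the classical representation spaces, stability is free. A map into $\ell_\infty^m$ that satisfies this inequality on a dataset extends, coordinate by coordinate, to a stable map on any ambient space. For $\alpha\le1/2$ the same is true of maps into Hilbert space (Minty, 1970). We show that for Gaussian mixtures stability can be very expensive.

### 1.2 The Size of the Representation

The distances to $n$ landmarks place the data in $\ell_\infty^n$. We measure a stable map by its *average distortion* (Rabinovich, 2008), the factor by which it shrinks the mean of $d_{\mathcal X}^\alpha$ over fresh pairs of samples. For Hilbert targets and $\alpha=1/2$, the worst case is of order $\sqrt{\log n}$ (Naor, 2021).

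The standard hard instance is an expander on $n$ vertices. No argument about its vertices alone can force more than polynomially many mixture components, because that many suffice to memorize it. For $\alpha>1/2$, the obstruction of Andoni et al. gives distortion $(\log n)^{\alpha-1/2}$, well below the Euclidean value. These results leave open the possibility that small mixtures are far better than Euclidean space out of sample.

### 1.3 Summary of Contributions

Our first result is a concentration inequality. Let $X,Y\in\ell_\infty^n$ be independent with independent Gumbel coordinates, so that they are about $\log n$ apart. Every $\alpha$-stable map into $K$-component mixtures typically sends them within $O((\log\log K)^\alpha)$ of each other. The bound depends neither on $n$ nor on the dimension of the Gaussians. For $\alpha>1/2$ it does not depend on $K$ either.

A matching construction then determines the optimal average distortion for all $n$, $K$ and $\alpha$. In the worst case, mixtures gain a factor of order $\min\{\log\log K,\log n\}^\alpha$ over one real feature when $\alpha\le1/2$. When $\alpha>1/2$ they gain only a constant.

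The large cost persists when accuracy is required only on $n$ training points. It disappears for doubling data and $\alpha<1/2$, where a bounded number of components embeds an entire bounded space almost isometrically.

## 2. Geometric Background

We write $\|\cdot\|$ for the supremum norm and $|\cdot|$ for the Euclidean norm. Logarithms are natural. Constants $C,c>0$ may change from line to line, and subscripts indicate what they depend on.

### 2.1 Mixed-Gaussian Optimal Transport

Let $\mathcal{GM}_K(\mathbb R^d)$ be the set of mixtures of at most $K$ possibly degenerate Gaussians on $\mathbb R^d$. View a mixture as a finitely supported measure on the set of Gaussians. Then $\mathcal{MW}_2$ is the quadratic Wasserstein distance for the ground metric
$$\mathcal W_2^2\big(N(m,\Sigma),N(m',\Sigma')\big)=|m-m'|^2+\min_{O\text{ orthogonal}}\|\Sigma^{1/2}-O\Sigma'^{1/2}\|_F^2$$
(Delon and Desolneux, 2020; Bhatia et al., 2019). We use two consequences of this formula.

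First, Araki and Yamagami (1981) proved that $\|(A^\top A)^{1/2}-(B^\top B)^{1/2}\|_F\le\sqrt2\|A-B\|_F$. Let $\iota$ replace each component $N(m,\Sigma)$ by an atom at $(m,\Sigma^{1/2})/\sqrt2$ in $H=\mathbb R^{d+d^2}$. Then
$$\mathcal W_2(\iota\mu,\iota\nu)\le\mathcal{MW}_2(\mu,\nu)\le\sqrt2\,\mathcal W_2(\iota\mu,\iota\nu).\tag{1}$$
Lower bounds can therefore be proved in $\mathcal P_K(H)$, the probability measures with at most $K$ atoms on a Euclidean space $H$.

Second, $(a,b,c)\mapsto N((a,b),\frac{c^2}{2}I_2)$ is an isometry on the half-space $\{c>0\}\subset\mathbb R^3$. Measures with $K$ atoms in this half-space thus embed isometrically into $\mathcal{GM}_K(\mathbb R^2)$.

### 2.2 Distortion and Average Distortion

An $\alpha$-stable map $T$ has **distortion $D$ on a set $E$** if $d_{\mathcal R}(T(x),T(y))\ge D^{-1}d_{\mathcal X}(x,y)^\alpha$ for all $x,y\in E$.

Let $\mathsf D_\alpha(n,K,d)$ be the infimum of those $D$ with the following property. For every compactly supported probability measure $\pi$ on $\ell_\infty^n$, some $\alpha$-stable $T:\ell_\infty^n\to\mathcal{GM}_K(\mathbb R^d)$ satisfies
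$$\mathbb E\,\mathcal{MW}_2(T(X),T(Y))\ge D^{-1}\,\mathbb E\|X-Y\|^\alpha,\qquad X,Y\sim\pi\text{ independent}.$$
The map may depend on $\pi$, so a lower bound on $\mathsf D_\alpha$ holds however much training data is available.

### 2.3 Doubling Spaces

A metric space has doubling constant $\lambda$ if every ball is covered by $\lambda$ balls of half the radius. We use the following theorem (Har-Peled and Mendel, 2006; Neiman, 2016). For $\theta,\varepsilon\in(0,1)$ there is $q=q(\lambda,\theta,\varepsilon)$ such that every finite space $E$ with doubling constant $\lambda$ admits $h:E\to\ell_\infty^q$ with
$$(1+\varepsilon)^{-1}d_E(x,y)^\theta\le\|h(x)-h(y)\|\le d_E(x,y)^\theta.\tag{2}$$
The statement extends to bounded doubling spaces by compactness.

## 3. The Probabilistic Transformer Model

A probabilistic transformer with landmarks $x_1,\dots,x_n\in\mathcal X$ first computes $\Phi(x)=(d_{\mathcal X}(x,x_l))_{l\le n}$. Its *head* then maps this vector to a $K$-component mixture. The means and covariance factors are outputs of ReLU networks, and the weights are the softmax of another ReLU network. The output size is therefore at least $K$.

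The map $\Phi:\mathcal X\to\ell_\infty^n$ is $1$-Lipschitz, and it is isometric on the landmarks. A stable head thus gives a stable transformer on every $\mathcal X$. Conversely, if $\mathcal X=\ell_\infty^n$ and $x_l=3re_l$, then $\Phi$ is isometric on $[-r,r]^n$. So every compactly supported distribution on $\ell_\infty^n$ is exactly described by $n$ landmarks.

Our lower bounds hold for all stable maps, regardless of architecture.

## 4. Main Results

Table 1 compares memorization with the stable guarantees proved here.

| Guarantee | Exponent | Number of components | Result |
|---|---|---|---|
| Distortion $1+\varepsilon$ on $n$ points, no stability | $\alpha\le1/2$ | Polynomial in $n$ and the aspect ratio | Andoni et al.; Kratsios et al. |
| Stable, large constant average distortion $D$, $n$ landmarks | $\alpha\le1/2$ | $\exp(n^{\Theta(D^{-1/\alpha})})$ | Theorem 2 |
| Stable, average distortion $o((\log n)^\alpha)$, $n$ landmarks | $\alpha>1/2$ | Impossible | Theorem 2 |
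| Stable, constant distortion on $n$ points | $\alpha\le1/2$ | $\exp(n^{\Theta(1)})$ | Theorem 3 |
| Stable, distortion $1+\varepsilon$ on a bounded doubling set | $\alpha<1/2$ | $O(1)$ | Corollary 5 |

*Table 1: Worst-case size of Gaussian mixture representations.*

### 4.1 Sharp Guarantees for General Distributions

Set
$$\Lambda_\alpha(K)=\begin{cases}\log\log(16K),&0<\alpha\le 1/2,\\ 1,&1/2<\alpha\le1.\end{cases}$$
A *Gumbel vector* has independent coordinates with distribution function $\exp(-e^{-z})$.

**Theorem 1 (Stable Maps into Mixtures Concentrate).** *Let $0<\alpha\le1$, let $n,K,d\ge1$, and let $X,Y$ be independent Gumbel vectors in $\ell_\infty^n$. Every $\alpha$-stable $T:\ell_\infty^n\to\mathcal{GM}_K(\mathbb R^d)$ satisfies, for all $t\ge0$,*
$$\mathbb P\Big(\mathcal{MW}_2(T(X),T(Y))>C_\alpha(\Lambda_\alpha(K)+t)^\alpha\Big)\le e^{-t}.$$
*On the other hand, $\|X-Y\|\ge\frac12\log n$ with probability at least $1-e^{-\sqrt n}$.*

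The Gumbel law has full support, so stability is required only on the support of the data. No distribution is substantially harder.

**Theorem 2 (The Optimal Trade-off Between Size and Distortion).** *For $0<\alpha\le1$, $n\ge2$, $K\ge1$ and $d\ge2$,*
$$c_\alpha\Big(1+\frac{\log n}{\Lambda_\alpha(K)}\Big)^\alpha\le\mathsf D_\alpha(n,K,d)\le C_\alpha\Big(1+\frac{\log n}{\Lambda_\alpha(K)}\Big)^\alpha .$$
*The lower bound also holds for $d=1$. Real-valued stable maps achieve average distortion $C_\alpha(\log n)^\alpha$.*

**Remark.** For $\alpha>1/2$, the proof of Theorem 1 uses only the Lang–Schroeder inequality. The lower bound $c_\alpha(\log n)^\alpha$ therefore holds for every complete Alexandrov space of nonnegative curvature.

### 4.2 Memorization Versus Generalization for Finite Datasets

One might hope that a small mixture can at least fit the training set and remain stable elsewhere, with no accuracy required on new points. This also fails.

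**Theorem 3 (Stable Memorization Is Exponentially Expensive).**

1. *For $0<\alpha\le1$ and $D\ge1$ there is $c>0$ such that, for all large $n$, there are a metric space $\mathcal X$ and an $n$-point set $\mathcal X_n\subset\mathcal X$ of aspect ratio $O(\log n)$ with the following property. If an $\alpha$-stable $T:\mathcal X\to\mathcal{GM}_K(\mathbb R^d)$ has distortion $D$ on $\mathcal X_n$, for any $d$, then $K\ge\exp(n^c)$.*
2. *Let $\alpha\le1/2$ and $\varepsilon>0$. For every $n$-point subset of any metric space $\mathcal X$, $n\geq2$, some $\alpha$-stable $T:\mathcal X\to\mathcal{GM}_K(\mathbb R^2)$ has distortion $1+\varepsilon$ on that subset, with $K\le\exp(C_{\alpha,\varepsilon}\,n\log n)$. For $\alpha=1/2$ it can be taken to be a probabilistic transformer.*

For $\alpha=1/2$, the transformers of Kratsios et al. embed the datasets in part 1 with distortion $1+\varepsilon$ and $n^{O(1)}$ components. The Hölder constants of those transformers on $\mathcal X$ must therefore diverge with $n$.

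### 4.3 Whole-Space Guarantees Under Geometric Priors

The upper bounds rest on the following construction.

**Proposition 4 (Embedding an Entire Cube).** *Let $\alpha\le1/2$ and $\varepsilon>0$, and let $E\subset\ell_\infty^m$ be bounded. Some $\alpha$-stable $T:\ell_\infty^m\to\mathcal{GM}_K(\mathbb R^2)$ has distortion $1+\varepsilon$ on $E$, with $K\le(Cm)^{Cm}$ and $C=C_{\alpha,\varepsilon}$. Its components are fixed nondegenerate Gaussians, and only the weights depend on the input. For $\alpha=1/2$ it can be taken to be a transformer head.*

**Corollary 5 (Doubling Spaces Need Boundedly Many Components).** *Let $\alpha<1/2$ and $\varepsilon>0$. Let $E$ be a bounded, possibly infinite, subset of a metric space $\mathcal X$, with doubling constant $\lambda$. Some $\alpha$-stable $T:\mathcal X\to\mathcal{GM}_K(\mathbb R^2)$ has distortion $1+\varepsilon$ on $E$, where $K$ depends only on $\lambda,\alpha,\varepsilon$.*

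## 5. Outline of the Proofs of Main Results

Proofs of metric cotype average a map over opposite faces of a small cube and compare the two averages (Mendel and Naor, 2008; Eskenazis et al., 2019). For measures, these averages need not be close in $\mathcal W_2$: consider Dirac masses at orthonormal vectors. We compare them in a weaker distance that agrees with $\mathcal W_2$ on $\mathcal P_K(H)$.

Fix $K$. For a random vector $V\in H$ with finitely many values, define
$$[V]=\sup\mathbb E\langle V,\Theta\rangle .$$
The supremum is over all couplings of $V$ with a random vector $\Theta$ that has at most $K^2$ nonzero values and satisfies $\mathbb E|\Theta|^2\le1$. For finitely supported probability measures, let
$$\mathsf w(\nu,\nu')=\inf\{[b-b']:\ b\sim\nu,\ b'\sim\nu'\}.$$

**Lemma 6 (Key Lemma: Most Opposite Faces Are Close).** *Let $\mu\in\mathcal P_K(H)$. For $\sigma\in\{\pm1\}^m$, let $\nu_\sigma$ be finitely supported with $\mathcal W_2(\mu,\nu_\sigma)\le\rho$. Let $\nu_j^\pm$ be the average of the $\nu_\sigma$ with $\sigma_j=\pm1$. For every $0<\eta\le1$, all but at most $1536\,\eta^{-6}\log(2K)$ indices $j$ satisfy*
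$$\mathsf w(\nu_j^-,\nu_j^+)\le4\eta\rho .$$

Chaining this estimate shows that a typical coordinate has little effect. Let $\xi$ be uniform on $[-1,1]^m$, and let $\xi^{(j)}$ be $\xi$ with the sign of coordinate $j$ reversed. For $f:[-1,1]^m\to\mathcal R$, put
$$\mathsf I(f)=\frac1m\sum_{j=1}^m\mathbb E\,d_{\mathcal R}\big(f(\xi),f(\xi^{(j)})\big).$$

**Lemma 7 (Coordinates Have Small Influence).** *Let $f:[-1,1]^m\to\mathcal P_K(H)$ be $\alpha$-stable for the supremum norm.*

1. *$\mathsf I(f)\le C(\log(2K)/m)^{\alpha/8}$.*
2. *If $m$ is a power of two, then $\mathsf I(f)\le4m^{1/2-\alpha}$.*

Part 2 is a form of the cotype inequality of Sun and Zhang (2026), whose short argument we reproduce. Part 1 shows that embedding the cube with constant distortion needs $K\ge e^{\Omega(m)}$, so Proposition 4 is nearly optimal.

We next pass from single coordinates to independent pairs. A Gumbel vector $X$ is a coordinatewise maximum of many shifted Gumbel vectors. We raise an independent vector $Y$ through them from $-\infty$. At each depth, $Y$ is exchangeable with many others, so moving it has little effect.

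**Lemma 8 (From Influences to Concentration).** *Let $\mathcal R$ be a metric space. Suppose that $\mathsf I(f)\le\epsilon_r$ for every $r\ge1$ and every $\alpha$-stable $f:[-1,1]^{2^r}\to\mathcal R$. Let $T:\ell_\infty^n\to\mathcal R$ be $\alpha$-stable, and let $X,Y$ be independent Gumbel vectors. For every integer $g\ge1$,*
$$\mathbb E\big(d_{\mathcal R}(T(X),T(Y))-4(g+2)^\alpha\big)_+\le2\sum_{r\ge g}\epsilon_r .$$

For the upper bound in Theorem 2, we reduce the number of coordinates before applying Proposition 4.

**Lemma 9 (Few Lipschitz Features Suffice on Average).** *Let $\pi$ be a compactly supported probability measure on $\ell_\infty^n$, and let $k\ge1$ be an integer. There is a $1$-Lipschitz $G:\ell_\infty^n\to\ell_\infty^m$ with $m\le9(16n)^{1/k}$ such that, for independent $X,Y\sim\pi$ and $0<\alpha\le1$,*
$$\mathbb E\|X-Y\|^\alpha\le132\,k^\alpha\,\mathbb E\|G(X)-G(Y)\|^\alpha .$$

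## 6. Limitations and Possible Improvements

The lower bounds concern worst-case, high-dimensional data. They do not conflict with good generalization on structured examples, as Corollary 5 illustrates.

The construction for $\alpha\le1/2$ needs bivariate Gaussians. We do not determine whether univariate mixtures achieve the gain $(\log\log K)^\alpha$. The lower bounds do apply to them.

Theorem 2 is sharp, but Theorem 3 leaves a gap in the dependence on $D$. For large $D$, our proof gives $c$ of order $D^{-2/\alpha^2}/\log D$. Replacing $\Phi$ by the $\ell_\infty$ embedding of Matoušek (1996) gives $\log K\le n^{O(D^{-1/\alpha})}$ when $\alpha\le1/2$. The correct exponent remains open.

## Appendix A. Proof Details

### A.1 Proof of the Key Lemma

We first record three properties of the weak distance.

- Both $[\cdot]$ and $\mathsf w$ satisfy the triangle inequality, by gluing couplings.
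- We have $[V]\le(\mathbb E|V|^2)^{1/2}$, with equality if $V$ has at most $K^2$ values, since $\Theta$ may then be proportional to $V$. Hence
$$\mathsf w\le\mathcal W_2,\qquad\text{with equality on }\mathcal P_K(H).\tag{3}$$
- Conditioning on an event of probability $1/2$ increases $[V]$ by a factor of at most $\sqrt2$. Indeed, a test vector $\Theta$ for the conditional law gives the test vector equal to $\sqrt2\,\Theta$ on the event and to $0$ elsewhere.

**Proof of Lemma 6.** By scaling, assume $\rho=1$. Draw $\sigma$ uniformly, and then draw $(a,b)$ from an optimal coupling of $\mu$ and $\nu_\sigma$. Then $a$ is independent of $\sigma$, and $V=b-a$ satisfies $\mathbb E(|V|^2\mid\sigma)\le1$.

*Step 1: Quantizing the displacement.* We use the energy increment method of Frieze and Kannan (1999). For a finite set $\mathcal C\subset H$ containing $0$, let $U$ be a point of $\mathcal C$ nearest to $V$. Start with $\mathcal C=\{0\}$.

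If $[V-U]>\eta$, choose a test vector with $\mathbb E\langle V-U,\Theta\rangle>\eta$. Replace $\mathcal C$ by $\mathcal C+\eta(\operatorname{range}\Theta\cup\{0\})$. The new mean squared error is at most
$$\mathbb E|V-U-\eta\Theta|^2\le\mathbb E|V-U|^2-\eta^2 .$$
The process therefore stops after at most $\eta^{-2}$ steps. At that point
$$[V-U]\le\eta,\qquad\#\mathcal C\le(K^2+1)^{1/\eta^2}.$$
Since $0\in\mathcal C$, we have $|U|\le2|V|$, and so $\mathbb E(|U|^2\mid\sigma)\le4$. The variable $Z=(a,U)$ takes $S$ values, where $\log(2S)\le3\eta^{-2}\log(2K)$.

*Step 2: Few signs affect $Z$.* Let $p_j^\pm$ be the law of $Z$ given $\sigma_j=\pm1$. Let $s_j(z)\in\{\pm1\}$ be a sign of $p_j^+(z)-p_j^-(z)$. Define
$$\Delta_j=\sum_{z=(a,u)}|u|^2\,|p_j^+(z)-p_j^-(z)|=2\,\mathbb E\big(|U|^2s_j(Z)\sigma_j\big).$$
Let $J=\{j:\Delta_j>\eta^2/2\}$. Condition on $\sigma$ and apply the maximal inequality for subgaussian variables. This gives
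$$\frac{\eta^2}{2}\,\#J\le\sum_{j\in J}\Delta_j\le8\,\mathbb E\max_z\Big|\sum_{j\in J}s_j(z)\sigma_j\Big|\le8\sqrt{2\,\#J\,\log(2S)} .$$
Thus $\#J\le512\,\eta^{-4}\log(2S)\le1536\,\eta^{-6}\log(2K)$.

*Step 3: Coupling the faces.* Fix $j\notin J$. Both $p_j^+$ and $p_j^-$ have first marginal $\mu$. Draw one point $a\sim\mu$, and then draw $(U^+,U^-)$ from a maximal coupling of the two conditional laws of $U$ given $a$. The unmatched mass at $z$ is $|p_j^+(z)-p_j^-(z)|$, so
$$\mathbb E|U^+-U^-|^2\le2\,\mathbb E\big((|U^+|^2+|U^-|^2)\mathbf 1_{U^+\ne U^-}\big)=2\Delta_j\le\eta^2 .$$
Draw $b^\pm$ from the law of $b$ given $Z=(a,U^\pm)$ and $\sigma_j=\pm1$. Then $b^\pm\sim\nu_j^\pm$. Moreover, $b^\pm-a-U^\pm$ has the law of $V-U$ given $\sigma_j=\pm1$. The three properties above yield
$$[b^+-b^-]\le\sqrt2\,\eta+\eta+\sqrt2\,\eta\le4\eta.\qquad\blacksquare$$

In applications, we call $j$ *bad* if the conclusion of Lemma 6 fails. We also use that $\mathcal W_2(\mu,\nu_j^\pm)\le\rho$ for every $j$, which follows by averaging couplings.

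### A.2 Proof of the Influence Bounds

**Proof of Lemma 7, part 1.** Divide $[-1,1]^m$ into $R^m$ congruent cubical cells. In the cell with center $x$, apply Lemma 6 with
$$\mu=f(x),\qquad\nu_\sigma=f(x+\sigma/R),\qquad\rho=R^{-\alpha},\qquad\eta=1/(4R).$$
Each cell has at most $B=CR^6\log(2K)$ bad directions. There are $mR^{m-1}$ axis-parallel columns of cells. At most a fraction $RB/m$ of them contain a cell for which the column's direction is bad.

Consider any other column, in direction $j$. Adjacent cells share a face, so $\nu_j^+$ of one cell equals $\nu_j^-$ of the next. By (3) and the triangle inequality, any two centers $x,x'$ in the column satisfy
$$\mathcal W_2(f(x),f(x'))=\mathsf w(f(x),f(x'))\le\rho+R\cdot4\eta\rho+\rho=3\rho .$$
Arbitrary points of the column thus have images within $5\rho$. All images are within distance $2$, and $\xi,\xi^{(j)}$ lie in a common column. Therefore
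$$\mathsf I(f)\le5R^{-\alpha}+CR^7\log(2K)/m .$$
If $m\ge\log(2K)$, take $R=\lceil(m/\log(2K))^{1/8}\rceil$. Otherwise the claim is trivial. $\blacksquare$

**Proof of Lemma 7, part 2 (after Sun and Zhang, 2026).** Let $\nu,\nu'$ be independent copies of a random measure with finitely many values, and let $\mu$ be fixed. The inequality of Lang and Schroeder (1997) states that
$$\mathbb E\,\mathcal W_2^2(\nu,\nu')\le2\,\mathbb E\,\mathcal W_2^2(\nu,\mu).\tag{4}$$
To see it here, draw $a\sim\mu$. Then draw $(\nu,b)$ and $(\nu',b')$ independently given $a$, using optimal couplings with $\mu$. Since $b,b'$ are conditionally i.i.d., $\mathbb E|b-b'|^2\le2\,\mathbb E|b-a|^2$.

Let $\tau$ be the triangle wave with $\tau(s)=s$ on $[-1,1]$ and $\tau(s+2)=-\tau(s)$. Apply it coordinatewise and put $F=f\circ\tau$. Define
$$\psi(v)=\mathbb E\,\mathcal W_2^2(F(x),F(x+v)),\qquad x\text{ uniform on }(\mathbb R/4\mathbb Z)^m .$$
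By (4) and translation invariance, $\mathbb E\psi(v-v')\le2\,\mathbb E\psi(v)$ for i.i.d. finitely valued $v,v'$.

Suppose $v$ has independent uniform entries $\pm h$ on a fixed set and vanishes elsewhere. Then $v-v'$ has independent uniform entries $\pm2h$ on a random subset, which retains each element independently with probability $1/2$.

Start with all coordinates and $h=2/m$, and iterate $\log_2m$ times, conditioning on the current set at each step. The final vector equals $2e_j$ modulo $4$ with probability $\frac1m(1-\frac1m)^{m-1}\ge\frac1{em}$, for each $j$. Hence
$$\mathsf I(f)^2\le\frac1m\sum_j\psi(2e_j)\le em(2/m)^{2\alpha}\le16\,m^{1-2\alpha}.\qquad\blacksquare$$

### A.3 Proof of the Concentration Inequality

We write $\vee$ for the coordinatewise maximum. Adding a scalar to a vector means adding it to every coordinate.

**Proof of Lemma 8.** *Step 1: Decomposing $X$.* Fix an integer $h>g$. For $g\le r\le h$ and $1\le l<2^r$, take a Gumbel vector $Y^{r,l}$ and a shift $s_{r,l}$ uniform on $[-r-1,-r+1]$. Take all of these independent of each other and of $Y$. Put
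$$Z=\bigvee_{r,l}(Y^{r,l}+s_{r,l}),\qquad\gamma=\log\sum_{r,l}e^{s_{r,l}}.$$
Given the shifts, the coordinates of $Z$ are independent with distribution function $\exp(-e^{\gamma-z})$. So $X=Z-\gamma$ is a Gumbel vector independent of $Y$, and we may use this realization of $X$. Also
$$e^{-g-1}\le e^\gamma\le e\sum_{r\ge1}(2/e)^r<e^3,$$
so $|\gamma|\le g+2$.

*Step 2: Raising $Y$.* Let $u_h$ be uniform on $[-h-1,-h]$, independent of everything else. Define $u_{r-1}=-2r-u_r$, the reflection of $u_r$ about $-r$. Each $u_r$ is uniform on $[-r-1,-r]$. Put $P_r=Z\vee(Y+u_r)$. We claim that
$$\mathbb E\,d_{\mathcal R}(T(P_r),T(P_{r-1}))\le\epsilon_r\qquad(g\le r\le h).\tag{5}$$

Fix $r$ and write $Y^{r,0}=Y$. Condition on all the Gumbel vectors $Y$ and $Y^{r',l}$, and on the shifts at levels other than $r$. Define $f$ on $[-1,1]^{2^r}$ by
$$f(\xi)=T\Big(\bigvee_{0\le l<2^r}(Y^{r,l}-r+\xi_l)\ \vee\bigvee_{r'\ne r,\ l\ge1}(Y^{r',l}+s_{r',l})\Big).$$
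The argument of $T$ is $1$-Lipschitz in $\xi$. So $f$ is $\alpha$-stable and $\mathsf I(f)\le\epsilon_r$.

Now remove the conditioning. The vectors $Y^{r,l}$, $0\le l<2^r$, are exchangeable, so all terms of $\mathsf I(f)$ have the same expectation. Thus $\mathbb E\,d_{\mathcal R}(f(\xi),f(\xi^{(0)}))\le\epsilon_r$. This distance is even in $\xi_0$, so conditioning on $\xi_0\le0$ does not change its mean. Under that conditioning, $-r+\xi_0$ has the law of $u_r$. This proves (5).

*Step 3: Summing.* We have
$$\|X-Z\|\le g+2,\qquad\|P_{g-1}-X\vee Y\|\le g+2,\qquad\|Z-P_h\|\le(\|X-Y\|+g+2-h)_+ .$$
The triangle inequality along $X,Z,P_h,\dots,P_{g-1},X\vee Y$ gives
$$\mathbb E\big(d_{\mathcal R}(T(X),T(X\vee Y))-2(g+2)^\alpha\big)_+\le\sum_{r\ge g}\epsilon_r+\mathbb E(\|X-Y\|+g+2-h)_+^\alpha .$$
The left side does not depend on $h$, and the last term tends to zero as $h\to\infty$. The same bound holds with $X$ and $Y$ exchanged. Adding the two bounds proves the lemma. $\blacksquare$

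**Proof of Theorem 1.** By (1), it suffices to treat the stable map $f=\iota\circ T$ into $\mathcal P_K(H)$. Lemma 8 and Markov's inequality give
$$\mathbb P\big(\mathcal W_2(f(X),f(Y))>4(g+2)^\alpha+1\big)\le2\sum_{r\ge g}\epsilon_r .$$
By Lemma 7, we may take $\epsilon_r=C(2^{-r}\log(2K))^{\alpha/8}$ if $\alpha\le1/2$, and $\epsilon_r=4\cdot2^{-r(\alpha-1/2)}$ if $\alpha>1/2$. In both cases the right side is at most $e^{-t}$ for $g=\lceil C_\alpha(\Lambda_\alpha(K)+t)\rceil$, with $C_\alpha$ large enough.

Finally, $X_i-Y_i$ is logistic, so
$$\mathbb P\big(|X_i-Y_i|>\tfrac12\log n\big)=\frac{2}{1+\sqrt n}\ge n^{-1/2}.$$
Independence of the coordinates gives the last assertion. $\blacksquare$

### A.4 Proofs of the Whole-Space Guarantees

Step 1 below is a discrete form of an averaging argument of Godefroy and Kalton (2003); see also Bourgain (1986). Steps 2 and 3 adapt the subdivided graphs of Andoni et al. (2018) to varying weights.

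**Proof of Proposition 4.** It suffices to obtain distortion $1+O(\varepsilon)$ for $\varepsilon<1/4$. First let $\alpha=1/2$. We may rescale the source and the target, and clamp coordinates. So it is enough to embed $[0,1]^m$, up to a scale factor.

*Step 1: From the cube to $\mathcal W_1$.* Let $L=\lceil2m/\varepsilon\rceil$, and let $\zeta$ be uniform on $[0,L)^m$. Let $p_u$ be the law of $\lfloor u+\zeta\rfloor$ on $\mathcal V=\{0,\dots,L\}^m$. For the supremum metric on $\mathcal V$,
$$\|u-v\|\le\mathcal W_1(p_u,p_v)\le(1+\varepsilon)\|u-v\|.\tag{6}$$
The lower bound holds because the mean of $p_u$ is $u+(L-1)/2$.

For the upper bound, let $\phi$ be $1$-Lipschitz on $\ell_\infty^m$, and write $\phi(\lfloor y\rfloor)=\phi(y)+e(y)$ with $|e|\le1$. Replacing $u+\zeta$ by $v+\zeta$ changes the mean of the first term by at most $\|u-v\|$. The two laws are at total variation distance at most $m\|u-v\|/L$. So the mean of the second term changes by at most $\varepsilon\|u-v\|$. Kantorovich duality gives (6).

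*Step 2: Drawing $\mathcal V$ in $\mathbb R^3$.* Join the points of $\mathcal V$ at distance one by edges of length one. The resulting metric graph $\Gamma$ induces the supremum metric on $\mathcal V$. Put $M=\#\mathcal V$. Place the vertices at $(i,i^2,i^3)$, $1\le i\le M$, and draw the edges as segments.

These points are integral, no three are collinear, and no four are coplanar. The edge vectors have length between $1$ and $\sqrt3M^3$. Hence disjoint edges are at distance at least $1/(3M^6)$, and the sine of the angle between adjacent edges is at least $1/(3M^6)$. It follows that
$$|y-z|\ge\kappa\,d_\Gamma(y,z)\quad\text{on }\Gamma,\qquad\kappa=1/(6M^7).$$

Let $Q=\lceil1/(\varepsilon\kappa^2)\rceil$. Divide each edge of Euclidean length $\ell$ into $Q\ell^2$ equal pieces, and let $S$ be the set of their endpoints. Then $\#S\le CM^{22}/\varepsilon$. Let $\varrho$ be the shortest-path metric on $S$ when a hop from $y$ to $z$ costs $|y-z|^2$. We claim that
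$$(1-2\varepsilon)\,d_\Gamma\le Q\varrho\le d_\Gamma\qquad\text{on }\mathcal V.\tag{7}$$
Traversing an edge piece by piece costs $1/Q$, which gives the upper bound.

For the lower bound, let $\Pi:\Gamma\to\Gamma$ collapse the $\varepsilon$-neighborhood of each vertex and stretch the rest of each edge linearly. It fixes $\mathcal V$ and is $(1-2\varepsilon)^{-1}$-Lipschitz. It suffices to show that $(1-2\varepsilon)d_\Gamma(\Pi y,\Pi z)\le Q|y-z|^2$ for $y,z\in S$.

- If $y,z$ are $i$ pieces apart on one edge, then $Q|y-z|^2=i\,d_\Gamma(y,z)$.
- If $d_\Gamma(y,z)\ge\varepsilon$, then $Q|y-z|^2\ge Q\kappa^2\varepsilon\,d_\Gamma(y,z)\ge d_\Gamma(y,z)$.
- In the remaining case, both points are within $\varepsilon$ of one vertex, so $\Pi y=\Pi z$.

This proves (7).

*Step 3: From $\mathcal W_1$ to $\mathcal W_2^2$.* Let $w,w'$ be probability vectors on $S$ with $\|w-w'\|_1\le2\min_sw_s$. Then
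$$\mathcal W_2^2(w,w')=\mathcal W_1^\varrho(w,w').\tag{8}$$
The inequality $\ge$ holds because $|y-z|^2\ge\varrho(y,z)$.

For the converse, take an optimal $\mathcal W_1^\varrho$ plan that leaves the common mass in place. It moves total mass at most $\min_sw_s$. Replace each move by simultaneous hops along a simple shortest path. No point sends out more mass than it has. Leaving the unsent mass in place gives a coupling of $w,w'$ whose quadratic cost is $\mathcal W_1^\varrho(w,w')$.

Set $\beta=1/(4\#S)$ and $w(u)=(1-\beta)\operatorname{unif}_S+\beta p_u$. The condition for (8) holds strictly for all pairs $w(u),w(v)$. Since $\mathcal W_1^\varrho$ is a norm of the difference, (6)–(8) give
$$(1-2\varepsilon)\|u-v\|\le\frac Q\beta\,\mathcal W_2^2(w(u),w(v))\le(1+\varepsilon)\|u-v\| .$$
The set $S$ lies in the upper half-space. Section 2.1 turns its points into fixed nondegenerate Gaussians on $\mathbb R^2$.

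*Step 4: Implementation.* The entries of $w(u)$ are positive polynomials on $[0,1]^m$, so $\log w$ is smooth. Its piecewise linear interpolants on fine regular triangulations converge in Lipschitz norm. Composed with clamping, each interpolant is a ReLU network (Arora et al., 2018).

Applying the softmax gives weights $\tilde w$ such that $\tilde w-w$ is arbitrarily small, both uniformly and in Lipschitz constant. Identity (8) still applies, and its right side is a norm of the difference. The estimates therefore persist with an arbitrarily small loss.

*Step 5: Smaller exponents.* For $\alpha<1/2$, apply (2) with $\theta=2\alpha$ to a large interval, and use the resulting map in each coordinate. Then apply the case $\alpha=1/2$ in $\ell_\infty^{qm}$. $\blacksquare$

**Proof of Corollary 5.** Apply (2) to $E$ with $\theta=2\alpha$. Extend each coordinate of $h$ to a $1$-Lipschitz function on $(\mathcal X,d_{\mathcal X}^{2\alpha})$. Compose with the map of Proposition 4 for the exponent $1/2$ and the set $h(E)$. $\blacksquare$

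### A.5 Proof of the Optimal Trade-off

The next proof grows regions along coordinates, as in the work of Indyk (2001).

**Proof of Lemma 9.** Translate so that each coordinate has median $0$, and let $r$ be a median of $\|X\|$. The first coordinate of $G$ is $G_0(x)=(\|x\|-r)_+$. Since $G_0(Y)=0$ with probability at least $1/2$,
$$\mathbb E\|X-Y\|^\alpha\le2r^\alpha+2\,\mathbb EG_0(X)^\alpha\le2r^\alpha+4\,\mathbb E|G_0(X)-G_0(Y)|^\alpha.\tag{9}$$
We may assume $r>0$. Put $s=r/(2k)$ and $b=(16n)^{1/k}$.

*One round.* Let $\Omega\subset\{\|x\|\ge r\}$ have measure at least $1/4$. Process the $2n$ signed coordinate functions $\ell$ in turn, maintaining a remainder $\Omega'$ that is initially $\Omega$. For the current $\ell$, put
$$S_i=\{x\in\Omega':\ell(x)\ge r-is\},\qquad0\le i\le k .$$
If $\pi(S_0)<1/(16n)$, skip $\ell$. Otherwise some $i<k$ has $\pi(S_{i+1})\le b\,\pi(S_i)$. Declare $S_i$ a *core* and delete $S_{i+1}$ from $\Omega'$.

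Every point that survives belongs to the set $S_0$ of a skipped function. The survivors thus have measure at most $1/8$, so the cores have total measure at least $1/(8b)$. Distinct cores are at distance at least $s$.

For a core $A$, let $\phi_A=(s/2-\operatorname{dist}(\cdot,A))_+$. By the separation of the cores, every signed sum $\sum_A\pm\phi_A$ is $1$-Lipschitz. If $\ell$ produced $A$, then $\{\phi_A>0\}\subset\{\ell>0\}$, and this set has measure at most $1/2$. Add one such sum, with independent random signs, as a coordinate of $G$.

*Iteration.* Start with $\Omega=\{\|x\|\ge r\}$. After each round, remove only the cores from $\Omega$. Stop when $\pi(\Omega)<1/4$. There are at most $8b$ rounds, so $m\le9b$. The cores of all rounds cover measure at least $1/4$.

If $x$ lies in a core $A$ and $\phi_A(y)=0$, then $\|G(x)-G(y)\|\ge s/2$ for at least one of the two signs of $A$. Some choice of signs therefore gives
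$$\mathbb P\big(\|G(X)-G(Y)\|\ge r/(4k)\big)\ge\tfrac14\cdot\tfrac12\cdot\tfrac12=\tfrac1{16}.$$
Thus $r^\alpha\le64k^\alpha\,\mathbb E\|G(X)-G(Y)\|^\alpha$. Substituting this in (9) proves the lemma. $\blacksquare$

**Proof of Theorem 2.** *Lower bound.* Let $\pi$ be the law of a Gumbel vector clamped to a large cube. By Theorem 1 and monotone convergence, $\mathbb E\|X-Y\|^\alpha\ge c(\log n)^\alpha$ under $\pi$ if the cube is large enough.

A stable map composed with clamping is stable. Integrating the tail in Theorem 1 therefore gives $\mathbb E\,\mathcal{MW}_2(T(X),T(Y))\le C_\alpha\Lambda_\alpha(K)^\alpha$ under $\pi$. Since also $\mathsf D_\alpha\ge1$, the lower bound follows.

*One real feature.* Apply Lemma 9 with $k=\lceil\log(16n)\rceil$, so that $m\le25$. If $\alpha<1$, compose each coordinate with clamping to a large interval and with the map (2) for $\theta=\alpha$. The result is a stable map into $\ell_\infty^{m'}$, with $m'\le C_\alpha$ and average distortion at most $C_\alpha(\log n)^\alpha$.

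Its best coordinate $F$ loses at most a further factor $m'$. The map $x\mapsto N(F(x)e_1,I_d)$ then proves the upper bound when $\alpha>1/2$, and also when $K$ is bounded in terms of $\alpha$.

*Many components.* Let $\alpha\le1/2$ and let $K$ be large. Apply Lemma 9 with $k=\lceil4\log(16n)/\log\log K\rceil$. Then $m\le9(\log K)^{1/4}$. Compose $G$ with the map of Proposition 4 for $\varepsilon=1$ and $E=G(\operatorname{supp}\pi)$. This uses at most $(Cm)^{Cm}\le K$ components and has average distortion at most $264k^\alpha$. Finally, $\mathcal{GM}_K(\mathbb R^2)$ embeds isometrically in $\mathcal{GM}_K(\mathbb R^d)$. $\blacksquare$

### A.6 Proof of the Separation for Finite Datasets

The dataset is a low-dimensional grid with many nearly orthogonal directions. Fischer et al. (2002) used such grids to construct graphs with many large induced matchings.

**Proof of Theorem 3.** For part 2, compose $\Phi$ with the map of Proposition 4. We prove part 1.

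*Step 1: The dataset.* Fix an integer $R$ with $(2R)^\alpha>6D$, and put
$$\theta=\tfrac12R^{-1/\alpha},\qquad L=\lceil28R\theta^{-2}\rceil,\qquad k=\lceil6\theta^{-2}\log m\rceil,$$
where $m$ is large. By Hoeffding's inequality and a union bound, there are $a_1,\dots,a_m\in\{\pm1\}^k$ with $|\langle a_i,a_j\rangle|\le\theta k$ for $i\ne j$. Define $A:\mathbb R^k\to\mathcal X=\ell_\infty^m$ by $Ay=(\frac2k\langle a_i,y\rangle)_{i\le m}$. Then
$$\|Aa_j\|=2,\qquad\|Aa_j-2e_j\|\le2\theta .$$

The set $A(\{1,\dots,L\}^k)$ has at most $m^{C_0}$ points, where $C_0$ depends only on $\alpha$ and $D$. Given $n$, take $m=\lfloor n^{1/C_0}\rfloor$. The set lies in $\frac2k\mathbb Z^m\cap[-2L,2L]^m$. Add points of this grid to obtain an $n$-point set $\mathcal X_n$. Its aspect ratio is $O(\log n)$.

*Step 2: A line with no bad point.* Let $T$ be as in the statement and put $f=\iota\circ T$. At each $y\in\{1,\dots,L\}^k$, apply Lemma 6 with
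$$\mu=f(Ay),\qquad\nu_\sigma=f(Ay+\sigma),\qquad\rho=1,\qquad\eta=1/(4R).$$
Write $\nu_j^\pm(y)$ for the face averages. Each $y$ has at most $B=CR^6\log(2K)$ bad directions.

A *line in direction $j$* is a sequence $y,y+a_j,\dots,y+Ra_j$ in $\{1,\dots,L\}^k$. Since $k\le7\theta^{-2}\log m$, the number of lines is
$$m(L-R)^k\ge mL^ke^{-2Rk/L}\ge\sqrt m\,L^k .$$
Each bad pair $(y,j)$ lies on at most $R+1$ lines. If $(R+1)B<\sqrt m$, some line therefore contains no point at which its direction is bad.

*Step 3: That line collapses.* For $\sigma_j=1$, match $Ay+\sigma$ with $A(y+a_j)+\sigma-2e_j$. These points are within $2\theta$ of each other. Averaging couplings gives
$$\mathcal W_2\big(\nu_j^+(y),\nu_j^-(y+a_j)\big)\le(2\theta)^\alpha=1/R .$$
Let $x,x'\in\mathcal X_n$ be the images under $A$ of the endpoints of the line from Step 2. Chaining through its faces and using (3),
$$\mathcal W_2(f(x),f(x'))=\mathsf w(f(x),f(x'))\le1+R\cdot\frac1R+R\cdot4\eta+1=4 .$$
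By (1), $\mathcal{MW}_2(T(x),T(x'))\le4\sqrt2<6$. But $\|x-x'\|=2R$ and $D^{-1}(2R)^\alpha>6$, which contradicts the distortion bound.

Hence $(R+1)B\ge\sqrt m$. This gives $\log(2K)\ge c_{\alpha,D}\,n^{1/(2C_0)}$ and proves the theorem. $\blacksquare$

## References

A. Andoni, A. Naor and O. Neiman. Snowflake universality of Wasserstein spaces. *Ann. Sci. Éc. Norm. Supér.* 51, 2018.

H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.* 81, 1981.

R. Arora, A. Basu, P. Mianjy and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

R. Bhatia, T. Jain and Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expo. Math.* 37, 2019.

J. Bourgain. The metrical interpretation of superreflexivity in Banach spaces. *Israel J. Math.* 56, 1986.

J. Delon and A. Desolneux. A Wasserstein-type distance in the space of Gaussian mixture models. *SIAM J. Imaging Sci.* 13, 2020.

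A. Eskenazis, M. Mendel and A. Naor. Nonpositive curvature is not coarsely universal. *Invent. Math.* 217, 2019.

E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld and A. Samorodnitsky. Monotonicity testing over general poset domains. *STOC*, 2002.

A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.

C. Frogner, F. Mirzazadeh and J. Solomon. Learning embeddings into entropic Wasserstein spaces. *ICLR*, 2019.

G. Godefroy and N. J. Kalton. Lipschitz-free Banach spaces. *Studia Math.* 159, 2003.

S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.* 35, 2006.

P. Indyk. On approximate nearest neighbors under $\ell_\infty$ norm. *J. Comput. System Sci.* 63, 2001.

A. Kratsios, V. Debarnot and I. Dokmanić. Small transformers compute universal metric embeddings. *J. Mach. Learn. Res.* 24, 2023. arXiv:2209.06788.

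U. Lang and V. Schroeder. Kirszbraun's theorem and metric spaces of bounded curvature. *Geom. Funct. Anal.* 7, 1997.

J. Matoušek. On the distortion required for embedding finite metric spaces into normed spaces. *Israel J. Math.* 93, 1996.

M. Mendel and A. Naor. Metric cotype. *Ann. of Math.* 168, 2008.

G. J. Minty. On the extension of Lipschitz, Lipschitz–Hölder continuous, and monotone functions. *Bull. Amer. Math. Soc.* 76, 1970.

A. Naor. An average John theorem. *Geom. Topol.* 25, 2021.

O. Neiman. Low dimensional embeddings of doubling metrics. *Theory Comput. Syst.* 58, 2016.

Y. Rabinovich. On average distortion of embedding metrics into the line. *Discrete Comput. Geom.* 39, 2008.

L. Sun and Y. Zhang. The linear scale in metric cotype for Alexandrov spaces of nonnegative curvature. arXiv:2609.08754, 2026.
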